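# A SHORT PROOF OF THE ASYMPTOTIC FORMULA FOR OPTIMAL SELECTION WITH RESTRICTED STORAGE AND EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the on-line selection of $k$ items among $m+k$, when their values are non-negative i.i.d. variables with known distribution and the expected sum of the selected values is to be maximized. For a density that is exactly exponential beyond some point, Pronzato gave the optimal gain up to $o(1)$, with $k$ fixed and $m\to\infty$. We prove this formula by exponentiating the dynamic-programming recurrence and summing it twice. The argument is elementary and only requires $P(x>s)\sim c\,e^{-bs}$ with $b,c>0$. For exactly exponential tails it also gives the remainder $O(\log m/m)$.

## 1. INTRODUCTION AND PROBLEM STATEMENT

Let $x_1,\ldots,x_N$ be independent copies of a non-negative random variable $x$, with known distribution and finite mean. They are revealed one at a time, and each must be stored for good ($u_j=1$) or discarded ($u_j=0$) before the next is seen. Given a capacity $n\le N$, the objective is to maximize

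$$E\Big\{\sum_{j=1}^N u_jx_j\Big\}\quad\text{subject to}\quad \sum_{j=1}^N u_j\le n. \tag{1}$$

Write $\tilde\lambda_m^k$ for the maximum when $n=k$ and $N=m+k$. The main theorem of Pronzato [8, Theorem 4] assumes that $x$ has a density $\varphi$ such that, for some $a,b>0$ and some $x_0$,

$$\varphi(t)=a\,e^{-bt}\quad\text{for } t>x_0. \tag{2}$$

It states that, for each fixed $k\ge1$,

$$\tilde\lambda_m^k=\frac{k\log m}{b}+\frac1b\log\frac{a^k}{b^k\,k!}+o(1),\qquad m\to\infty. \tag{3}$$

The optimal rule is a special case of the assignment rule of Derman, Lieberman and Ross [1]. For $k=1$, (3) follows from the extreme-value results of Kennedy and Kertz [4]; see also [2] for an approach through differential equations. Kong and Murthy [6] use extreme-value theory to analyse the problem for every fixed $k$ and a much wider class of distributions. For the proof of (3), [8] refers to the report [7]. We have not been able to consult that report or the later article [9], and make no line-by-line comparison with them.

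We work with $\exp(b\tilde\lambda_m^k)$. This change of variable is not new. It is the textbook way to treat $v_{m+1}=v_m+e^{-v_m}$, and it linearizes the continuous-time pricing problem with exponential demand, whose value is the logarithm of a truncated exponential series [5, 3]. In discrete time the linearization is inexact, and it is accurate only when the optimal thresholds are large. Our observation is that the whole defect lies in one factor, which is bounded away from zero. The transformed recurrence therefore shows by itself that the thresholds diverge, and then gives the constant. No extreme-value theory, limiting differential equation, ordering of the thresholds or separate treatment of $k=1$ is needed.

Section 2 defines the policies. Formula (3) is proved in Section 3.2 (Theorem 4), using only Section 2.2. For completeness we also prove the other three theorems of [8], whose numbering we keep. They play no part in the proof of (3).

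## 2. DECISION POLICIES

For $s\ge0$, put $\hat p(s)=P(x>s)$, $\hat x(s)=E\{x\mathbf 1_{x>s}\}$ and

$$g(s)=E\{(x-s)^+\}=\int_s^\infty \hat p(t)\,dt.$$

The function $g$ is finite and continuous. We say that the state is $(k,m)$ when $k$ places are free and $m+k$ items remain. Storing an item lowers $k$ by one, and discarding it lowers $m$ by one. If $k=0$, nothing more can be stored. If $m=0$, it is optimal to store every remaining item, since $x\ge0$. Both policies below act in this way on the boundary.

### 2.1. Open-loop rule

Fix $s\ge0$. As long as $k,m\ge1$, the current item is stored if and only if its value exceeds $s$. The expected gain from state $(k,m)$ is denoted by $\hat\lambda_m^k$.

### 2.2. Closed-loop optimal rule

The boundary values are $\tilde\lambda_m^0=0$ and $\tilde\lambda_0^k=kE\{x\}$. For $k\ge1$ and $m\ge0$, define

$$s_m^k=\tilde\lambda_m^k-\tilde\lambda_{m+1}^{k-1}. \tag{4}$$

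Both terms concern $m+k$ items and the first has the larger capacity, so $s_m^k\ge0$.

In state $(k,m+1)$, storing the current item leads to $(k-1,m+1)$ and discarding it leads to $(k,m)$. Future values are independent of those already seen, so backward induction gives

$$\tilde\lambda_{m+1}^k=E\{\max(x+\tilde\lambda_{m+1}^{k-1},\,\tilde\lambda_m^k)\}=\tilde\lambda_m^k+g(s_m^k). \tag{5}$$

The maximum is attained by storing the item when $x>s_m^k$.

## 3. PERFORMANCE CHARACTERISTICS

### 3.1. Fixed threshold

Write $p=\hat p(s)$ and $q=1-p$. Empty sums are zero, $0^0=\binom{-1}{0}=1$, and $\binom{j-1}{j}=0$ for $j\ge1$.

**Theorem 1** *For all $m,k\ge0$,*

$$\hat\lambda_m^k=E\{x\}\,q^m\sum_{j=0}^{k-1}(k-j)\binom{m+j-1}{j}p^j+\hat x(s)\sum_{j=0}^{k-1}\sum_{l=0}^{m-1}\binom{l+j}{j}p^jq^l. \tag{6}$$

*Proof.* The cases $m=0$ and $k=0$ are immediate. Otherwise, the $m$-th rejection comes after exactly $j<k$ acceptances with probability $\binom{m+j-1}{j}p^jq^m$. The $k-j$ remaining items are then all stored, which gives the first term. A stage with $j<k$ acceptances and $l<m$ rejections is reached with probability $\binom{l+j}{j}p^jq^l$. The next item then contributes $\hat x(s)$ on average, which gives the second term. ∎

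**Theorem 2** *If $p>0$, then $\lim_{m\to\infty}\hat\lambda_m^k=k\hat x(s)/p$ for each fixed $k\ge0$.*

*Proof.* The first term of (6) tends to zero because $q<1$. In the second, use $\sum_{l\ge0}\binom{l+j}{j}q^l=p^{-j-1}$. ∎

### 3.2. Optimal decisions

We begin with bounded values.

**Theorem 3** *If $\bar M=\operatorname{ess\,sup}x$ is finite, then $\lim_{m\to\infty}\tilde\lambda_m^k=k\bar M$ for each fixed $k\ge0$.*

*Proof.* By (5), $\tilde\lambda_m^k$ is non-decreasing in $m$. It thus has a limit $L_k\le k\bar M$, with $L_0=0$. For $k\ge1$, letting $m\to\infty$ in (5) gives $g(L_k-L_{k-1})=0$, that is, $L_k-L_{k-1}\ge\bar M$. Hence $L_k=k\bar M$. ∎

We now come to the main result. Besides $\sum_{i=1}^m i^{k-1}\sim m^k/k$, its proof uses only the Stolz–Cesàro rule: if $\alpha_i\sim\beta_i$, with $\beta_i>0$ and $\sum_i\beta_i=\infty$, then $\sum_{i\le m}\alpha_i\sim\sum_{i\le m}\beta_i$.

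**Theorem 4** *Assume that $\hat p(s)\sim c\,e^{-bs}$ as $s\to\infty$, with $b,c>0$. Then, for each fixed $k\ge1$,*

$$\tilde\lambda_m^k=\frac1b\log\frac{(cm)^k}{k!}+o(1),\qquad m\to\infty. \tag{7}$$

*Under (2) the assumption holds with $c=a/b$, and (7) is (3).*

*Proof.* Put $w_m^k=\exp(b\tilde\lambda_m^k)$. By (4), $w_m^k=e^{bs_m^k}\,w_{m+1}^{k-1}$, so (5) becomes

$$w_{m+1}^k-w_m^k=h(s_m^k)\,w_{m+1}^{k-1},\qquad\text{where } h(s)=e^{bs}\big(e^{bg(s)}-1\big). \tag{8}$$

Integrating the tail gives $bg(s)\sim c\,e^{-bs}$, so $h(s)\to c$ as $s\to\infty$. Since $h$ is also continuous and positive on $[0,\infty)$, it is bounded below there by some $\delta>0$.

We show by induction on $k$ that $w_m^k\sim(cm)^k/k!$, which is (7). For $k=0$ we have $w_m^0=1$. If the claim holds for $k-1$, then

$$S_m:=\sum_{i=1}^{m}w_i^{k-1}\sim\frac{c^{k-1}m^k}{k!}.$$

Summing (8) with $h\ge\delta$ gives $w_m^k\ge\delta S_m$. Therefore

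$$e^{bs_m^k}=\frac{w_m^k}{w_{m+1}^{k-1}}\ \ge\ \frac{\delta S_m}{w_{m+1}^{k-1}}\sim\frac{\delta m}{k}\longrightarrow\infty,$$

and so $h(s_m^k)\to c$. Summing (8) again now gives $w_m^k\sim cS_m\sim(cm)^k/k!$. ∎

The same identity describes the thresholds and, under the original hypothesis, the speed of convergence.

**Corollary** *Fix $k\ge1$. Under the assumption of Theorem 4,*

$$s_m^k=\frac1b\log\frac{cm}{k}+o(1),\qquad m\to\infty. \tag{9}$$

*If (2) holds, the remainder in (3) is $O(\log m/m)$.*

*Proof.* Formula (9) follows from (4) and (7). Under (2), $bg(s)=c\,e^{-bs}$ for large $s$, so $h(s)=c+O(e^{-bs})$. By (9), $h(s_m^k)=c+O(1/m)$. We claim that

$$w_m^k=\frac{(cm)^k}{k!}+O(m^{k-1}\log m). \tag{10}$$

For $k=1$, the increment (8) is $c+O(1/m)$. For $k\ge2$, given (10) for $k-1$, it is $c^km^{k-1}/(k-1)!+O(m^{k-2}\log m)$. In both cases summation gives (10). Taking logarithms completes the proof. ∎

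**Example:**

Take the half-logistic distribution, $\hat p(s)=2/(1+e^s)$ for $s\ge0$. It does not satisfy (2), but Theorem 4 applies with $b=1$ and $c=2$. Thus, for fixed $k$,

$$\tilde\lambda_m^k=k\log(2m)-\log k!+o(1),$$

and (9) gives $s_m^2-s_m^1\to-\log2$. A remark in [8] says that only exponentially decreasing tails give a non-zero finite limit for this difference. That expression must therefore be understood in a wider sense than (2). $\diamond$

## 4. FURTHER DEVELOPMENTS AND CONCLUSIONS

Formula (3) has been obtained from the single identity (8), under a weaker assumption that requires no density. A first summation shows that the thresholds diverge, and a second identifies the constant. The factor $k!$ comes from summing a power of $m$ once for each unit of capacity.

All limits here are taken with $k$ fixed. Identity (8) is exact for all $k\ge1$ and $m\ge0$, but using it when the capacity grows with the horizon would require estimates uniform in $k$. Neither that regime nor the case of an unknown distribution, also discussed in [8], has been treated here.
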